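# TailEst: Optimal Estimates of the Extreme Value Index Using Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme outcomes are scarce even in a large labeled sample, while covariates or model predictions that move with them are often plentiful. Several estimators use such unlabeled data to estimate the extreme value index more precisely, but the largest possible gain has been unknown. We determine it for every tail dependence structure, any fixed number of covariates, and every index above $-1/2$. We construct an estimator, TailEst, that attains the optimal variance without knowing the dependence and without splitting the sample, and we prove a matching local minimax lower bound over all estimators. Its asymptotic bias is no larger than that of the Hill or maximum likelihood estimator. The existing semi-supervised estimators are inefficient outside degenerate cases, and their variance can exceed the optimum by an arbitrarily large factor. For Pareto-type tails, the results extend to Value-at-Risk and Conditional Value-at-Risk beyond the range of the data.

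## 1 Introduction

The extreme value index $\gamma$ controls how quickly the upper quantiles of a distribution grow. It is the main input to estimates of rare floods, insurance losses and other events more severe than any on record. It is estimated from the $k$ largest of $n$ observations, with $k\ll n$, so the estimate is usually noisy. Often a related variable is available for many more units. It may come from a longer-running weather station, a cheap simulator or a predictive model.

Ahmed and Einmahl (2019) and Ahmed, Einmahl and Zhou (2025) showed that these unlabeled data help. They add a correction computed from the covariates to the Hill or maximum likelihood estimator, which lowers the asymptotic variance and keeps the bias. Their results concern particular estimators. To our knowledge, the basic question has remained open: **what is the smallest variance attainable in this model, and which estimator attains it?**

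We answer it starting from an idea in QuEst (Deng et al., 2025). There, the correction to a weighted sum of quantiles has its own weight function, which is fitted by minimizing an estimate of the variance. Tail index estimators are weighted sums of quantiles to first order, so the idea applies. In the tail there is a second freedom, because many weight functions on the labeled quantiles estimate the same $\gamma$. We show that fitting both weights together is optimal.

Our contributions are as follows:

- We solve the joint weight problem in closed form. The optimal weight on the labeled data is an average over thresholds with nonnegative coefficients (Theorem 1).
- We give an estimator, computed by one convex quadratic program, that attains this variance with no increase in bias and comes with confidence intervals (Theorem 2 and Corollary 3).
- We prove that no estimator does better in the local minimax sense (Theorem 4).
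- We show that the gain over earlier methods is unbounded (Section 4), and extend the results to extreme quantile-based measures (Section 5).

## 2 Background and Related Work

Prediction-powered inference (Angelopoulos et al., 2023) combines a small labeled sample with many model predictions. QuEst extends it to measures $Q_\psi(F)=\int_0^1\psi(p)F^{-1}(p)\,dp$ through the estimator

$$Q_\psi(F_n)+Q_{\tilde\psi}(\tilde F^u_N)-Q_{\tilde\psi}(\tilde F_n).$$

Here $\tilde F_n$ and $\tilde F_N^u$ are the empirical distributions of the predictions on the labeled and unlabeled units. The weight $\tilde\psi$ minimizes an estimated variance plus a ridge penalty, and strong convexity removes the need for sample splitting. We use both devices. QuEst treats fixed quantile levels and a basis of fixed size, and it proves no lower bound.

We work with the two standard tail models (de Haan and Ferreira, 2006).

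**Definition 1 (Tail models).** Let $q_n(t)=F^{-1}(1-kt/n)$. A tail model approximates $q_n(t)$ on $0<t\le1$ by $b_n+a_nh_\gamma(t)$, where $a_n>0$ and the other terms are given in Table 1.

| Model | Range | $h_\gamma(t)$ | $b_n$ | Classical estimator | Its variance $v$ |
|---|---|---|---|---|---|
| Pareto (P) | $\gamma>0$ | $t^{-\gamma}/\gamma$ | $0$ | Hill | $\gamma^2$ |
| Generalized Pareto (GP) | $\gamma>-1/2$ | $\int_t^1x^{-\gamma-1}dx$ | free | Maximum likelihood | $(1+\gamma)^2$ |

*Table 1: The two tail models. Variances are on the scale $\sqrt k(\hat\gamma-\gamma)$.*

Let $\kappa$ be the limiting fraction of unlabeled units. In Model P, with one covariate and matched thresholds, Ahmed and Einmahl (2019) obtain the variance $v(1-\kappa\chi^2)$, where $\chi$ is the tail dependence coefficient. Ahmed, Einmahl and Zhou (2025) treat Model GP with a rank-based correction. Bocquet-Nouaille, Morio and Bobbia (2025) apply control variates to the Hill estimator. All of these keep the classical weight on the labeled data.

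Several of our tools are classical. Weighted tail estimators appear in Csörgő, Deheuvels and Mason (1985), Drees (1998) and Segers (2005), and averages over thresholds in Resnick and Stărică (1997). Falk (1995) and Drees (2001) develop local asymptotic theory without covariates. Robins, Rotnitzky and Zhao (1994) showed that efficiency with missing data generally requires changing the estimating function as well as its correction. We solve the resulting problem with the Wiener–Hopf factorization behind the Szegő–Kolmogorov prediction formula and Spitzer's (1956) identity.

## 3 TailEst for the Extreme Value Index

### 3.1 Setup

For each $n$, let $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\le N$, be i.i.d. with continuous margins $F_1,\dots,F_d$ and $F$. Their law may depend on $n$. We observe every $X_i$, and we observe $Y_i$ for $i\le n$. Throughout,

$$k\to\infty,\qquad k/n\to0,\qquad \kappa_n:=1-n/N\to\kappa\in[0,1).$$

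Put $T_i=(n/k)(1-F(Y_i))$ and $S_{ij}=(n/k)(1-F_j(X_{ij}))$. Each is uniform on $(0,n/k)$, and $Y_i=q_n(T_i)$ almost surely. Let $\Lambda_n$ be $n/k$ times the law of $(T_i,S_i)$.

**(A1) Tail dependence.** $\Lambda_n\to\Lambda$ vaguely on $[0,\infty]^{1+d}\setminus\{(\infty,\dots,\infty)\}$, and $\Lambda(uA)=u\Lambda(A)$ for all $u>0$.

The measure $\Lambda$ is the tail copula. Its margins are Lebesgue measure on $[0,\infty)$. It need not have a density or any smoothness.

**(A2) Marginal tail.** For some $a_n,b_n$ as in Table 1 and some $r\in L^2(0,1)$, uniformly in $0<t\le1$,

$$\sqrt k\Big(\frac{q_n(t)-b_n}{a_n}-h_\gamma(t)\Big)=t^{-\gamma-1}\Big(\int_0^tr+o(1)\sqrt t\Big).$$

Appendix A.4 verifies (A2) in the two cases of interest:

- **Exact tails.** Here $q_n=b_n+a_nh_{\gamma_n}$ on $(0,1]$, with $\gamma_n=\gamma+\theta/\sqrt k$ for a fixed $\theta\in\mathbb R$.
- **Second-order tails.** Here $F$ is fixed and satisfies the usual second-order condition, with index $\rho\le0$ and a rate function $A$ such that $\sqrt kA(n/k)\to\lambda\in\mathbb R$ (de Haan and Ferreira, 2006, Section 2.3). We set $\gamma_n=\gamma$.

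**Weights on the labeled data.** The location, scale and shape scores are

$$e_1=(t^{\gamma+1})',\qquad e_2=(t^{\gamma+1}h_\gamma)',\qquad e_3=(t^{\gamma+1}\partial_\gamma h_\gamma)'.$$

In Model P we omit $e_1$ everywhere. Let $\mathcal N$ be the span of the scores other than $e_3$. The admissible weights form the set

$$\mathcal C=\mathcal C_\gamma=\{\phi\in L^2(0,1):\ \phi\perp\mathcal N,\ \langle\phi,e_3\rangle=1\},$$

where functions are extended by zero to $t>1$. The element $\phi_0$ of least norm is the influence function of the classical estimator, and $\|\phi_0\|^2=v$. Using $uk$ order statistics instead of $k$ replaces $\phi$ by

$$\phi^{(u)}(t)=u^{-1}\phi(t/u).$$

**Tail coherence.** In $L^2(\Lambda)$, let $\mathcal H$ consist of the functions of $t$ that vanish at $\infty$. Let $\mathcal G$ consist of the functions of $s$ that vanish at $(\infty,\dots,\infty)$. Write $\Pi_T$ and $\Pi$ for the orthogonal projections onto $\mathcal H$ and $\mathcal G$. Appendix A.1 shows that there is a unique continuous even function $c:\mathbb R\to[0,1]$ such that, for $\phi\in\mathcal H$,

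$$\|\Pi\phi\|^2=\frac1{2\pi}\int c(\omega)\Big|\int_0^\infty\phi(t)t^{-1/2+\mathrm i\omega}dt\Big|^2d\omega. \tag{1}$$

Thus $c(\omega)$ measures how well the covariates predict an oscillation of frequency $\omega$ in $\log T$. Let $\Omega$ have the Cauchy density $\{2\pi(\omega^2+1/4)\}^{-1}$, and define

$$G=\exp\big\{\mathbb E\log\big(1-\kappa c(\Omega)\big)\big\}\in[1-\kappa,1]. \tag{2}$$

We will show that the optimal variance is $vG$.

### 3.2 Methods

Define the rescaled ranks

$$\hat T_i=\frac1k\#\{l\le n:Y_l\ge Y_i\},\qquad \hat S_{ij}=\frac n{kN}\#\{l\le N:X_{lj}\ge X_{ij}\}.$$

Our correction is a rank version of the one in QuEst:

$$\hat D(g)=\frac1k\Big(\sum_{i\le n}g(\hat S_i)-\frac nN\sum_{i\le N}g(\hat S_i)\Big).$$

By exchangeability, it has mean zero for every fixed $g$. Subtracting it from an estimator with weight $\phi$ leads to the variance criterion

$$V(\phi,g)=(1-\kappa)\|\phi\|^2+\kappa\|\phi-g\|^2,$$

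with norms in $L^2(\Lambda)$.

**Theorem 1 (Optimal weights).**

(a) *The minimum of $V$ over $\mathcal C\times\mathcal G$ is $vG$. It is attained at $(\phi^*,\Pi\phi^*)$, where*

$$\phi^*=\mathbb E\,\phi_0^{(U)}$$

*for a random variable $U\in(0,1]$ whose law depends only on $\kappa$ and $\Lambda$. Moreover, $\mathbb EU^{-1/2}\le(1-\kappa)^{-1/2}$.*

(b) *If the classical weight is kept, then*

$$\min_{g\in\mathcal G}V(\phi_0,g)=v\{1-\kappa\,\mathbb Ec(\Omega)\}\ge vG.$$

*The inequality is strict unless $\kappa=0$ or $c$ is constant.*

The variances of Ahmed, Einmahl and Zhou (2025), and of Ahmed and Einmahl (2019) with matched thresholds, have the form $V(\phi_0,g)$. Part (b) therefore bounds them from below for every choice of correction.

#### 3.2.1 Selecting the weights from data

Theorem 1 suggests averaging classical estimators over thresholds and fitting the average together with the correction. Choose integers $J\to\infty$ with $\log J=o(\log k)$ and $Jk/n\to0$. For example, take $J=4+\lfloor\min\{\log k,\log(n/k)\}\rfloor$.

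**Step 1: pilot estimates.** Let $\hat q(t)$ be the $\lceil kt\rceil$-th largest label. Following Pickands (1975), set

$$\tilde\gamma=\log_2\frac{\hat q(1/8)-\hat q(1/4)}{\hat q(1/4)-\hat q(1/2)},\qquad \tilde a=\frac{\hat q(1/4)-\hat q(1/2)}{h_{\tilde\gamma}(1/4)-h_{\tilde\gamma}(1/2)}.$$

**Step 2: one estimate per threshold.** Let $\phi_{J,\gamma}$ be the least-norm element of $\mathcal C_\gamma$ of the form $\sum_{j=1}^Jw_j(\gamma)1_{(0,j/J]}$. For $u\in\{1/J,\dots,(J-1)/J\}$, put

$$\hat\gamma_u=\tilde\gamma+\tilde a^{-1}\tilde Q_u(\hat q),\qquad \tilde Q_u(q)=\sum_{j=1}^J\frac{w_j(\tilde\gamma)}u\Big(\frac{uj}J\Big)^{\tilde\gamma+1}q\Big(\frac{uj}J\Big).$$

**Step 3: fit both weights.** Cut each covariate axis into intervals of length $1/J$ up to $J$, followed by $(J,\infty]$. Let $\mathcal A$ be the resulting boxes other than $(J,\infty]^d$. For $\xi=(\pi,\zeta)$, write $\tilde\phi_\pi=\sum_u\pi_u\phi_{J,\tilde\gamma}^{(u)}$ and $g_\zeta=\sum_{A\in\mathcal A}\zeta_A1_A$. Define

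$$\hat V(\xi)=\frac1k\sum_{i\le n}\Big[(1-\kappa_n)\tilde\phi_\pi(\hat T_i)^2+\kappa_n\big(\tilde\phi_\pi(\hat T_i)-g_\zeta(\hat S_i)\big)^2\Big].$$

Let $\hat\xi=(\hat\pi,\hat\zeta)$ minimize $\hat V(\xi)+|\xi|^2/(J|\mathcal A|)$ subject to

$$\pi_u\ge0,\qquad\sum_u\pi_u=1,\qquad\sum_u\pi_uu^{-1/2}\le2\sqrt{N/n}. \tag{3}$$

TailEst and its variance estimate are

$$\hat\gamma=\sum_u\hat\pi_u\hat\gamma_u-\hat D(g_{\hat\zeta}),\qquad\hat\sigma^2=\hat V(\hat\xi).$$

These steps are well defined with probability tending to one. On the remaining event, define the outputs arbitrarily.

**Theorem 2 (Asymptotic normality).** *Assume (A1) and (A2). There are deterministic probability vectors $\pi_n$ and numbers $\sigma_n$ such that $\hat\sigma-\sigma_n\to_P0$,*

$$(1-\kappa)v\le\liminf\sigma_n^2\le\limsup\sigma_n^2\le vG,$$

*and*

$$\frac{\sqrt k(\hat\gamma-\gamma)-\beta_n}{\hat\sigma}\to_D N(0,1),\qquad \beta_n=\sum_u\pi_{n,u}\langle\phi_0,r(u\,\cdot)\rangle.$$

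Because the weights $\pi_{n,u}$ are nonnegative, the smaller variance costs nothing in bias.

**Corollary 3 (Bias and confidence intervals).** *Assume (A1).*

(a) *For exact tails, $\sqrt k(\hat\gamma-\gamma_n)/\hat\sigma\to_DN(0,1)$.*

(b) *For second-order tails, $\beta_n=\beta_0\sum_u\pi_{n,u}u^{-\rho}$, where $\beta_0=\langle\phi_0,r\rangle$ is the asymptotic bias of the classical estimator. In particular, $|\beta_n|\le|\beta_0|$.*

*In case (a), and in case (b) with $\lambda=0$, the interval $\hat\gamma\pm z_{1-\alpha/2}\hat\sigma/\sqrt k$ covers $\gamma_n$ with probability tending to $1-\alpha$.*

The two estimators discussed after Theorem 1 have bias $\beta_0$. When $\kappa>0$ and $c$ is not constant, TailEst therefore has strictly smaller asymptotic mean squared error for every threshold sequence with finite $\lambda$.

### 3.3 A Matching Lower Bound

Let $\mathcal L$ be any bounded continuous loss that is a nondecreasing function of $|x|$.

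**Theorem 4 (Optimality).** *Fix either model, an index $\gamma$, a tail copula $\Lambda$, and the sequences $k,N$. For each $\theta\in\mathbb R$ there are laws $P_{n,\theta}$ that satisfy (A1) with limit $\Lambda$ and have exact tails with index $\gamma_n=\gamma+\theta/\sqrt k$, such that every estimator sequence $\check\gamma$ satisfies*

$$\sup_\theta\limsup_{n\to\infty}\mathbb E_{n,\theta}\,\mathcal L\big(\sqrt k(\check\gamma-\gamma_n)\big)\ge\mathbb E\,\mathcal L\big(N(0,vG)\big).$$

The competing estimator may use all the observed data and may know $\Lambda$. By Theorem 2 and Corollary 3(a), the limiting risk of TailEst is at most the right-hand side along every sequence with exact tails and limit $\Lambda$. Hence $vG$ is the exact local minimax variance.

## 4 Examples

**One covariate.** By homogeneity, on $\{s<\infty\}$ the measure $\Lambda$ is the image of $ds\otimes\mathrm{Law}(W)$ under $t=sW$, for some random $W\in(0,\infty]$. Then $\Pi\phi(s)=\mathbb E\phi(sW)$, and (1) gives

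$$c(\omega)=\big|\mathbb EW^{-1/2-\mathrm i\omega}\big|^2,$$

where $W=\infty$ contributes zero. This function is constant only if $W$ takes at most one finite value. For $\kappa>0$, the improvement in Theorem 1(b) is strict in every other case.

**Predictions with multiplicative error.** Let $X$ be standard Pareto and $Y=(XZ)^\gamma$, where $\gamma>0$ and $Z\sim\mathrm{Beta}(\eta,1)$ is independent of $X$. Larger $\eta$ means a more accurate prediction. Here $W=\mathbb EZ/Z$, so

$$c(\omega)=\frac{\eta(\eta+1)}{(\eta+1/2)^2+\omega^2},\qquad \chi=\mathbb E\min(1,1/W)=1-\frac{\eta^\eta}{(\eta+1)^{\eta+1}}.$$

For $x>0$, the Cauchy integrals are $\mathbb E(\Omega^2+x^2)^{-1}=\{x(x+1/2)\}^{-1}$ and $\mathbb E\log(\Omega^2+x^2)=2\log(x+1/2)$. They give

$$\mathbb Ec(\Omega)=\frac{2\eta}{2\eta+1},\qquad G=\Bigg(\frac{\frac12+\sqrt{\frac14+(1-\kappa)\eta(\eta+1)}}{\eta+1}\Bigg)^2.$$

| $\eta$ | $N/n$ | Ahmed–Einmahl | Best correction with classical weight | Optimum $G$ |
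|---|---|---|---|---|
| 1 | 10 | 0.494 | 0.400 | 0.343 |
| 1 | 100 | 0.443 | 0.340 | 0.260 |
| 4 | 10 | 0.241 | 0.200 | 0.160 |
| 4 | 100 | 0.166 | 0.120 | 0.055 |
| 9 | 10 | 0.168 | 0.147 | 0.125 |
| 9 | 100 | 0.085 | 0.062 | 0.025 |

*Table 2: Asymptotic variance divided by $v$, evaluated from the formulas above.*

**Results and discussion.** Table 2 shows that freeing the correction, as in QuEst, already improves on the Ahmed–Einmahl estimator. Freeing the labeled weight as well matters most when predictions are accurate and plentiful. For $\eta>1$ and $1-\kappa=2/\{\eta(\eta+1)\}$, we have $G=4/(\eta+1)^2$, whereas $V(\phi_0,g)/v\ge1/(2\eta+1)$ for every $g$. The ratio is unbounded as $\eta\to\infty$.

## 5 Extension: Extreme Quantile-Based Measures

Consider Model P and a tail probability $p_n$ with $x_n=k/(np_n)\to\infty$. This allows $p_n\ll1/n$. Let $\psi$ be a probability measure on $(0,1]$ with $\int t^{-\gamma-\delta}\psi(dt)<\infty$ for some $\delta>0$. The target and its estimate are

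$$Q_n=\int F^{-1}(1-p_nt)\,\psi(dt),\qquad \hat Q_n=\hat q(1/2)\int(2t/x_n)^{-\hat\gamma}\psi(dt).$$

A point mass at $1$ gives Value-at-Risk. For $\gamma<1$, the uniform measure gives Conditional Value-at-Risk.

**Corollary 5.** *Assume (A1), with exact tails or with second-order tails having $\rho<0$. Then*

$$\frac{\sqrt k}{\log x_n}\log\frac{\hat Q_n}{Q_n}=\sqrt k(\hat\gamma-\gamma_n)+o_P(1).$$

*The bound of Theorem 4 also holds for the normalized log-error of every positive estimator of $Q_n$.*

## 6 Conclusion

Unlabeled covariates reduce the local minimax variance of the extreme value index by exactly the factor $G$. TailEst attains this bound by fitting the weights on the labeled and unlabeled data together, without increasing the asymptotic bias.

The results are asymptotic, and we report no simulations. Optimality is for a given threshold sequence, bounded $N/n$ and unspecified covariate margins. Choosing $k$ and $J$ in small samples is a natural next question.

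## Appendix A: Proofs

Write $K_L=\{\min(t,s_1,\dots,s_d)\le L\}$. Both $\Lambda(K_L)$ and $\Lambda_n(K_L)$ are at most $(d+1)L$. The constant $C$ may change from line to line.

A family of random variables is *negligible* if its largest absolute value is $O_P(J^Ck^{-\delta})$ for some $C$ and some $\delta>0$. Since $\log J=o(\log k)$, such a family is still $o_P(1)$ after multiplication by any fixed power of $J$.

### A.1 The Optimal Weights

**The scores.** Differentiation gives the following, where $\equiv$ means equality modulo $\mathcal N$.

- In Model P, $\mathcal N=\mathrm{span}(1)$ and $e_3\equiv-\gamma^{-1}\log t$.
- In Model GP with $\gamma\ne0$, $\mathcal N=\mathrm{span}(1,t^\gamma)$ and $e_3\equiv-\gamma^{-1}\log t$.
- In Model GP with $\gamma=0$, $\mathcal N=\mathrm{span}(1,\log t)$ and $e_3\equiv\frac12\log^2t$.

In each case $1\in\mathcal N$, the space $\mathcal N$ is invariant under dilation, and $e_3(u\,\cdot)\equiv e_3$. Since $\langle\phi^{(u)},e\rangle=\langle\phi,e(u\,\cdot)\rangle$, we obtain

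$$\phi\in\mathcal C,\ 0<u\le1\quad\Longrightarrow\quad\phi^{(u)}\in\mathcal C,\qquad\|\phi^{(u)}\|=u^{-1/2}\|\phi\|. \tag{4}$$

The transform $M(z)=\int_0^1\phi_0(t)t^zdt$ is

$$M(z)=-\frac{\gamma z}{(z+1)^2}\quad\text{(P)},\qquad M(z)=\frac{(1+\gamma)z(z-\gamma)}{(z+1)^2(z+1+\gamma)}\quad\text{(GP)}.$$

Indeed, partial fractions show that these are transforms of linear combinations of the scores. The constraints hold because $M(0)=0$ and $M'(0)=-\gamma$, with $M(\gamma)=0$ in Model GP and $M''(0)=2$ when $\gamma=0$. An element of $\mathcal C$ in the span of the scores has least norm. In both models,

$$|M(-1/2+\mathrm i\omega)|^2=\frac v{\omega^2+1/4}. \tag{5}$$

Plancherel's identity now gives $\|\phi_0\|^2=v$.

**The coherence.** Let $B=\Pi_T\Pi$ on $\mathcal H$. Then $\langle B\phi,\phi\rangle=\|\Pi\phi\|^2$ and $0\le B\le I$. Both projections are conditional averages, so $B$ maps nonnegative functions to nonnegative functions. By homogeneity, normalized dilations are unitary on $L^2(\Lambda)$ and preserve $\mathcal H$ and $\mathcal G$. They therefore commute with $B$.

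Identify $\phi\in\mathcal H$ with the function $x\mapsto e^{-x/2}\phi(e^{-x})$ in $L^2(\mathbb R)$. This is an isometry, and it turns normalized dilations into translations. So $B$ is a Fourier multiplier with a symbol $0\le c\le1$, which is (1).

The convolution kernel of $B$ is a positive distribution, hence a positive measure $\mu$. The integral $\int e^{-\epsilon x^2}d\mu$ is a Gaussian average of $c$, so letting $\epsilon\downarrow0$ gives $\mu(\mathbb R)\le1$. Thus $c=\hat\mu$ is continuous. As $c$ is real, $\mu$ is symmetric and $c$ is even.

**Proof of Theorem 1.** For fixed $\phi$, the best $g$ is $\Pi\phi$, and

$$V(\phi,\Pi\phi)=\|\phi\|^2-\kappa\|\Pi\phi\|^2.$$

Part (b) follows from (1), (5) and Jensen's inequality.

For part (a), let $\ell=\sum_{j\ge1}\kappa^j\mu^{*j}/j$. This is a finite, positive, symmetric measure with $\hat\ell=-\log(1-\kappa c)$. Let $\ell_+$ be its restriction to $(0,\infty)$ plus half of its atom at zero. Define the convolution exponentials

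$$\nu_\pm=\sum_{j\ge0}\frac{(\pm\ell_+)^{*j}}{j!}.$$

They are finite signed measures on $[0,\infty)$, and

$$\nu_+\ge0,\qquad \nu_+*\nu_-=\delta_0,\qquad|\hat\nu_-|^2=e^{-\hat\ell}=1-\kappa c.$$

For a measure $\nu$ on $[0,\infty)$, write $[\nu]=\int e^{-y/2}\nu(dy)$. This functional is multiplicative under convolution. Since $\mathbb Ee^{\mathrm iy\Omega}=e^{-|y|/2}$, we have $2[\ell_+]=\mathbb E\hat\ell(\Omega)=-\log G$. Hence $[\nu_\pm]=G^{\mp1/2}$.

In the original variable, convolution with $\nu$ is

$$\nu*\phi=\int\phi^{(e^{-y})}e^{-y/2}\,\nu(dy).$$

By (4), the integral converges in $L^2$, and $\nu*\phi\in[\nu]\,\mathcal C$ whenever $\phi\in\mathcal C$ and $[\nu]\ne0$. Therefore $\phi\mapsto G^{-1/2}\nu_-*\phi$ is a bijection of $\mathcal C$, with inverse $\phi\mapsto G^{1/2}\nu_+*\phi$. By Plancherel's identity,

$$V(\phi,\Pi\phi)=\|\nu_-*\phi\|^2=G\,\|G^{-1/2}\nu_-*\phi\|^2\ge Gv.$$

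Equality holds at $\phi^*=G^{1/2}\nu_+*\phi_0$. This is $\mathbb E\phi_0^{(U)}$, where $-\log U$ has the probability law $G^{1/2}e^{-y/2}\nu_+(dy)$. Finally,

$$\mathbb EU^{-1/2}=G^{1/2}e^{\ell(\mathbb R)/2}=G^{1/2}(1-\kappa c(0))^{-1/2}\le(1-\kappa)^{-1/2}.\qquad\blacksquare$$

### A.2 Expansion of $\hat\gamma_u$

Write $\phi_J=\phi_{J,\gamma}$.

**Lemma 6.** *We have $\phi_J\to\phi_0$ in $L^2$ and $\sum_j|w_j(\gamma)|\sqrt{j/J}\le C$. For large $n$ and $|\gamma'-\gamma|\le k^{-1/3}$, we also have $|w_j(\gamma')-w_j(\gamma)|\le J^C|\gamma'-\gamma|$.*

*Proof.* Let $\bar e_l$ be $e_l$ averaged over each cell $((j-1)/J,j/J]$, and let $\Gamma_J$ be the Gram matrix of the $\bar e_l$. Then $\phi_J=\sum_l(\Gamma_J^{-1})_{3l}\bar e_l$. The scores are linearly independent and $\bar e_l\to e_l$ in $L^2$. So $\Gamma_J$ has an invertible limit, and $\phi_J\to\phi_0$.

For $j<J$, the jump of $\bar e_l$ at $j/J$ equals $\int e_l'\,\mathrm{hat}_j$. Here $\mathrm{hat}_j$ is the piecewise linear function that is one at $j/J$ and zero at the other grid points. Concavity gives $\sum_j\sqrt{j/J}\,\mathrm{hat}_j(t)\le\sqrt t$. Also $\int_0^1\sqrt t\,|e_l'(t)|\,dt<\infty$, because $\gamma>-1/2$. The jump at $1$ is bounded. This proves the second claim.

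The cell averages and their derivatives in $\gamma$ are bounded by $J^C$ near $\gamma$. Since $\Gamma_J^{-1}$ is bounded and $J^Ck^{-1/3}\to0$, the last claim follows. ∎

**Lemma 7.** *Under (A2), $\tilde\gamma-\gamma=O_P(k^{-1/2})$. Uniformly in $u$,*

$$\sqrt k(\hat\gamma_u-\gamma)=k^{-1/2}\sum_{i\le n}\phi_J^{(u)}(T_i)+\langle\phi_0,r(u\,\cdot)\rangle+o_P(1)\,u^{-1/2}.$$

*Proof.* Let $W_n(t)=\sqrt k\,(k^{-1}\#\{i\le n:T_i\le t\}-t)$. Apply Bernstein's inequality and a union bound over multiples of $1/k$, using monotonicity between them. With probability tending to one, on $[0,2]$,

$$|W_n(t)|\le\log k,\qquad|W_n(t)-W_n(t')|\le k^{-1/7}\ \text{ whenever }|t-t'|\le k^{-1/3}.$$

Let $t\in[J^{-2},1-1/J]$, and let $\hat t$ be the $\lceil kt\rceil$-th smallest labeled $T_i$. Then $\hat t+k^{-1/2}W_n(\hat t)=\lceil kt\rceil/k$. On the event above, $|\hat t-t|\le k^{-1/3}$ and $\sqrt k(\hat t-t)=-W_n(t)+O(k^{-1/7})$. In particular, $t/2\le\hat t\le1$ for large $n$.

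Apply (A2) to $\hat q(t)=q_n(\hat t)$. Use $h_\gamma'(t)=-t^{-\gamma-1}$ and $|\int_t^{\hat t}r|\le\|r\|\,|\hat t-t|^{1/2}$. Uniformly over this range of $t$,

$$\sqrt k\Big(\frac{\hat q(t)-b_n}{a_n}-h_\gamma(t)\Big)=t^{-\gamma-1}\Big(W_n(t)+\int_0^tr+o_P(1)\sqrt t\Big). \tag{6}$$

Negligible terms were absorbed using $\sqrt t\ge1/J$. The delta method at $t=1/8,1/4,1/2$ shows that $\tilde\gamma-\gamma$ and $\tilde a/a_n-1$ are $O_P(k^{-1/2})$.

By (4) and the definition of the scores,

$$\tilde Q_u(b_n)=0,\qquad\tilde Q_u(h_{\tilde\gamma})=0,\qquad\tilde Q_u(\partial_\gamma h_{\tilde\gamma})=1.$$

Taylor expansion gives $\tilde Q_u(h_\gamma)=\gamma-\tilde\gamma+O_P(J^C/k)$. Up to a negligible term, $\sqrt k(\hat\gamma_u-\gamma)$ is therefore $\tilde Q_u$ applied to the left side of (6). By Lemma 6, replacing $\tilde\gamma$ by $\gamma$ in that expression is also negligible.

Now consider the three terms on the right of (6). The first gives $k^{-1/2}\sum_i\phi_J^{(u)}(T_i)$, because $\int\phi_J=0$. The second gives $\langle\phi_J^{(u)},r\rangle$, which is within $u^{-1/2}\|\phi_J-\phi_0\|\,\|r\|$ of $\langle\phi_0,r(u\,\cdot)\rangle$. The third is bounded by

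$$o_P(1)\sum_j|w_j(\gamma)|\,u^{-1}\sqrt{uj/J}=o_P(1)\,u^{-1/2}.\qquad\blacksquare$$

### A.3 Asymptotic Normality of $\hat\gamma$

We prove Theorem 2 in four steps. Put $\phi_\pi=\sum_u\pi_u\phi_J^{(u)}$ and

$$V_n(\xi)=(1-\kappa_n)\int\phi_\pi^2\,d\Lambda_n+\kappa_n\int(\phi_\pi-g_\zeta)^2\,d\Lambda_n.$$

Let $\xi_n=(\pi_n,\zeta_n)$ minimize $V_n(\xi)+|\xi|^2/(J|\mathcal A|)$ subject to (3), and set $\sigma_n^2=V_n(\xi_n)$. These quantities are deterministic. Note that $|\mathcal A|\le(J^2+1)^d$.

**Step 1: removing the ranks.** Bernstein's inequality shows that, with probability tending to one, each map $T_i\mapsto\hat T_i$ and $S_{ij}\mapsto\hat S_{ij}$ is a nondecreasing function within $k^{-1/3}$ of the identity on $[0,J+1]$.

On this event, replacing ranks by true values changes a basis function at observation $i$ only if some coordinate is within $k^{-1/3}$ of a multiple of $J^{-2}$ in $[0,J]$. The margins are uniform and $N=O(n)$, so there are $O_P(J^3k^{2/3})$ such observations.

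The basis functions are bounded by $J^C$ and supported in $K_J$. Thus replacing ranks by true values changes the matrix of the quadratic form $\hat V$ negligibly. By Lemmas 6 and 7, so does replacing $\tilde\gamma$ by $\gamma$. After both replacements, each entry has the corresponding entry of $V_n$ as its mean, and has variance at most $J^C/k$. There are at most $J^C$ entries. Hence the matrices of $\hat V$ and $V_n$ differ negligibly.

Let $D$ be $\hat D$ with $S_i$ in place of $\hat S_i$. Condition on the unordered collection of all $N$ covariate vectors. The labeled vectors are then a simple random sample from this collection, and the pooled rank attached to each vector is fixed. So $\sqrt k(\hat D-D)(1_A)$ has conditional mean zero and conditional variance at most

$$k^{-1}\sum_{i\le N}\big(1_A(\hat S_i)-1_A(S_i)\big)^2.$$

The sum of these bounds over $A$ is negligible by the count above. The conditional Chebyshev inequality shows that $\sqrt k(\hat D-D)(1_A)$ is negligible.

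**Step 2: removing the fitted weights.** Compare each minimizer with the feasible point that has $\pi_{1-1/J}=1$ and $\zeta=0$. This gives $|\xi_n|\le J^C$ and $|\hat\xi|=O_P(J^C)$. By strong convexity and the two minimizing properties,

$$\frac{|\hat\xi-\xi_n|^2}{J|\mathcal A|}\le|(\hat V-V_n)(\hat\xi)|+|(\hat V-V_n)(\xi_n)|.$$

By Step 1, $\hat\xi-\xi_n$ and $\hat\sigma^2-\sigma_n^2$ are negligible.

The last constraint in (3) makes the $\hat\pi$-average of the remainders in Lemma 7 equal to $o_P(1)$. The leading terms in that lemma, and the variables $\sqrt kD(1_A)$, are jointly $O_P(J^C)$ by Chebyshev's inequality. We may therefore replace $\hat\xi$ by $\xi_n$. With $\phi=\phi_{\pi_n}$ and $g=g_{\zeta_n}$,

$$\sqrt k(\hat\gamma-\gamma)-\beta_n=\frac1{\sqrt k}\Big[\sum_{i\le n}\big(\phi(T_i)-\kappa_ng(S_i)\big)+(1-\kappa_n)\sum_{i>n}g(S_i)\Big]+o_P(1).$$

**Step 3: the central limit theorem.** The normalized sum has mean zero and variance

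$$\sigma_n^2-\kappa_n\frac kn\Big(\int g\,d\Lambda_n\Big)^2.$$

We have $\int\phi\,d\Lambda_n=0$, and $\phi-g$ is supported in $K_J$. By Cauchy–Schwarz, the subtracted term is at most $(d+1)(Jk/n)\sigma_n^2=o(\sigma_n^2)$. Since $\phi\in\mathcal C$, we also have $\sigma_n^2\ge(1-\kappa_n)v$. The summands are independent and bounded by $J^C/\sqrt k\to0$, so Lindeberg's theorem applies.

**Step 4: bounding the variance.** Let $U$ be as in Theorem 1, and let $\pi$ be the law of $U_J=\min(\lceil JU\rceil,J-1)/J$. Since $U_J\ge U/2$, the moment bound in Theorem 1 shows that $\pi$ satisfies (3) for large $n$. Lemma 6, continuity of dilations in $L^2$ and dominated convergence give $\phi_\pi\to\phi^*$ in $L^2$.

Fix $\epsilon>0$. Choose a continuous $g^\circ$ with compact support in $[0,\infty]^d\setminus\{(\infty,\dots,\infty)\}$ such that $\|g^\circ-\Pi\phi^*\|\le\epsilon$. Let $\zeta_A$ be its value at a point of $A$. Then $g_\zeta\to g^\circ$ uniformly, and the supports stay in a fixed $K_L$. The penalty at $(\pi,\zeta)$ is $O(1/J)$.

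Both $\Lambda_n$ and $\Lambda$ have Lebesgue $t$-margins on bounded intervals. Approximating $\phi^*$ in $L^2(dt)$ by continuous compactly supported functions and applying (A1), we obtain

$$V_n(\pi,\zeta)\to V(\phi^*,g^\circ)\le vG+\epsilon^2.$$

Since $\xi_n$ is a minimizer and $\epsilon$ is arbitrary, $\limsup\sigma_n^2\le vG$. ∎

### A.4 The Bias

We verify (A2) and prove Corollary 3. For $\delta<1/2$, the function $t^{\gamma+1/2}(1+t^{-\gamma-\delta})$ is bounded on $(0,1]$. An error of size $o(1)(1+t^{-\gamma-\delta})$ on the left side of (A2) is therefore allowed.

**Exact tails.** Taylor expansion gives

$$\sqrt k(h_{\gamma_n}-h_\gamma)=\theta\,\partial_\gamma h_\gamma+o(1)(1+t^{-\gamma-\delta}).$$

Thus (A2) holds with $r=\theta e_3$. By (4), $\beta_n=\theta$, which proves part (a).

**Second-order tails.** We use the uniform inequalities of Drees (1998), in the form of de Haan and Ferreira (2006, Theorem 2.3.6, Corollary 2.3.7 and Theorem 2.3.9). They imply that, for suitable $a_n,b_n$ and every $\delta>0$, the left side of (A2) is $H(t)+o(1)(1+t^{-\gamma-\delta})$ uniformly on $(0,1]$, where

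$$H(t)=\lambda h_\gamma(t)\int_t^1y^{-\rho-1}dy\quad\text{(P)},\qquad H(t)=\lambda\int_t^1x^{-\gamma-1}\int_x^1y^{-\rho-1}dy\,dx\quad\text{(GP)}.$$

So (A2) holds with $r=(t^{\gamma+1}H)'$, which lies in $L^2(0,1)$.

A change of variables shows that $H(ut)-u^{-\gamma-\rho}H(t)$ is a multiple of $h_\gamma(t)$ in Model P. In Model GP it is a linear combination of $1$ and $h_\gamma(t)$. Multiplying by $t^{\gamma+1}$ and differentiating gives $r(u\,\cdot)-u^{-\rho}r\in\mathcal N$. Hence

$$\langle\phi_0,r(u\,\cdot)\rangle=u^{-\rho}\beta_0.$$

Evaluating $\beta_0$ with the transform $M$ gives the classical biases: $\lambda/(1-\rho)$ in Model P, and $\lambda(1+\gamma)/\{(1-\rho)(1+\gamma-\rho)\}$ in Model GP. Since $0<u^{-\rho}\le1$, part (b) follows. The coverage statement follows from Theorem 2. ∎

### A.5 The Lower Bound

We use the Hájek–Le Cam theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that, for each $\theta$, the log-likelihood ratio against $\theta=0$ is $\theta\Delta_n-\theta^2I/2+o_P(1)$, where $\Delta_n\to_DN(0,I)$ under $\theta=0$. Then any statistics $\check\theta_n$ satisfy

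$$\sup_{\Theta\text{ finite}}\liminf_n\max_{\theta\in\Theta}\mathbb E_\theta\,\mathcal L(\check\theta_n-\theta)\ge\mathbb E\,\mathcal L\big(N(0,1/I)\big).$$

We construct a family with $I=1/(vG)$. For each $\theta$, the construction is needed only for large $n$.

**Step 1: the least favorable score.** Put $f=(\phi^*-\kappa\Pi\phi^*)/(vG)$. The first-order condition for $\phi^*$ says that $f$ is orthogonal to every function in $L^2(0,1)$ that is orthogonal to all the scores. Therefore

$$\Pi_Tf=\sum_l\alpha_le_l\quad\text{on }(0,1),\qquad\alpha_3=\langle\phi^*,f\rangle=1.$$

Set $\alpha_1=0$ in Model P. Since $\Pi f=(1-\kappa)\Pi\phi^*/(vG)$,

$$\|f\|^2+\frac\kappa{1-\kappa}\|\Pi f\|^2=\frac{\|\phi^*\|^2-\kappa\|\Pi\phi^*\|^2}{(vG)^2}=\frac1{vG}. \tag{7}$$

**Step 2: perturbing the margin.** Let $\epsilon=\theta/\sqrt k$, $t_n=1/(k\log k)$ and

$$(b_n,a_n,\gamma_n)=(\epsilon\alpha_1,\ 1+\epsilon\alpha_2,\ \gamma+\epsilon).$$

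Define $\Psi$ on $[t_n,2]$ by

$$b_n+a_nh_{\gamma_n}(\Psi(t))=h_\gamma(t), \tag{8}$$

and extend it linearly to $[0,t_n]$ with $\Psi(0)=0$. If $\theta=0$, then $\Psi(t)=t$. Otherwise, solving (8) gives

$$\Psi(t)=t^{\gamma/\gamma_n}(c_1+c_2t^\gamma)^{-1/\gamma_n}\quad(\gamma\ne0),\qquad\Psi(t)=\Big(1+\epsilon\,\frac{\log(1/t)-b_n}{a_n}\Big)^{-1/\epsilon}\quad(\gamma=0).$$

Here $c_1$ and $c_2$ are smooth functions of $\epsilon$, equal to $1$ and $0$ at $\epsilon=0$.

Let $\varpi(t)=t^{\min(\gamma,0)}(1+\log^2t)$. Since $\gamma>-1/2$, we have $\varpi\in L^2(0,2)$, $t_n\varpi(t_n)^2\to0$ and $|\epsilon|\sup_{[t_n,2]}\varpi\to0$. Expanding the explicit formulas gives, uniformly on $[t_n,2]$,

$$\Psi(t)/t=1+O(|\epsilon|\varpi(t)),\qquad\Psi'(t)=1+\epsilon\sum_l\alpha_le_l(t)+O(\epsilon^2\varpi(t)^2).$$

The linear term can also be read off by differentiating (8) in $\epsilon$.

Put $I_n=(0,\Psi^{-1}(1)]$, whose right endpoint tends to $1$. The expansions imply

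$$\sqrt k(\Psi'-1)1_{I_n}\to\theta(\Pi_Tf)1_{(0,1)}\ \text{ in }L^2,\qquad\sup_{I_n}|\Psi'-1|\to0. \tag{9}$$

**Step 3: the joint law.** Let $\bar f_n=f\,1\{|f|\le J\}1_{K_J}$, and define

$$f_n=\theta\bar f_n+1_{I_n}(t)\big\{\sqrt k(\Psi'-1)-\theta\,\Pi_T\bar f_n\big\}.$$

By (9), $f_n\to\theta f$ in $L^2(\Lambda)$ and $\sup|f_n|=o(\sqrt k)$. Also $f_n$ is supported in $K_J$, and $1+k^{-1/2}\Pi_Tf_n=\Psi'$ on $I_n$.

Let $L=n/\{2(d+1)k\}$, which exceeds $J$ for large $n$. Give a latent vector $(T^\circ,S^\circ)$ the measure

$$(k/n)(1+k^{-1/2}f_n)\,d\Lambda\quad\text{on }K_L,$$

and put the remaining mass at $(\infty,\dots,\infty)$. Under $\theta=0$, this atom has mass at least $1/2$. Cauchy–Schwarz gives $\int|f_n|\,d\Lambda=O(\sqrt J)$. So the likelihood ratio at the atom is

$$1+O\big(k^{-1/2}(k/n)\sqrt J\big). \tag{10}$$

Replace each latent coordinate that exceeds $L$ by an independent uniform variable on $(L,n/k)$, and call the result $(T',S')$. Define $P_{n,\theta}$ by

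$$X=-S',\qquad Y=\begin{cases}h_\gamma(T'),&T'>t_n,\\ b_n+a_nh_{\gamma_n}(\Psi(T')),&T'\le t_n.\end{cases}$$

Then $Y$ is a continuous, strictly decreasing function of $T'$, and $\mathbb P(T'\le t)=(k/n)\Psi(t)$ on $I_n$. By (8), $q_n=b_n+a_nh_{\gamma_n}$ on $(0,1]$. The tails are therefore exact.

Under $\theta=0$, each coordinate of $(T',S')$ is uniform on $(0,n/k)$. The likelihood ratio of $(T',S')$ tends uniformly to one, so the standardized coordinates $(T,S)$ equal $(T',S')$ up to factors $1+o(1)$. The replacement moves coordinates only within $(L,\infty]$, and $L\to\infty$. Hence (A1) holds with limit $\Lambda$.

**Step 4: the likelihood expansion.** Consider an ideal experiment that reveals $(T_i^\circ,S_i^\circ)$ for $i\le n$. For $i>n$ it reveals $S_i^\circ$, with all values satisfying $\min_jS^\circ_{ij}>L$ merged into one point. It also supplies the auxiliary uniform variables.

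The actual data are a function of these observations that does not involve $\theta$, except when some labeled $T_i^\circ\le t_n$. That event has probability $O(kt_n)\to0$. As $\mathcal L$ is bounded, it suffices to prove the bound in the ideal experiment.

Write the likelihood ratio of observation $i$ as $1+\tau_i(\theta)$. For a labeled observation in $K_L$, $\tau_i=k^{-1/2}f_n$. For an unlabeled observation with $\min_jS_{ij}^\circ\le L$, $\tau_i=k^{-1/2}\Pi f_n$. The bound (10) holds at the atom and, by the same argument, at the merged point.

Under $\theta=0$, the $\tau_i$ are independent, centered and uniformly $o(1)$. By (7),

$$\sum_i\mathbb E\tau_i(\theta)^2=\|f_n\|^2+\frac{N-n}n\big\|1_{\{\min_js_j\le L\}}\Pi f_n\big\|^2+O(Jk/n)\to\frac{\theta^2}{vG}.$$

The same calculation gives $\sum_i\mathbb E(\tau_i(\theta)-\theta\tau_i(1))^2\to0$. Uniform smallness gives $\sum_i\tau_i(\theta)^2\to_P\theta^2/(vG)$. Expanding the logarithm,

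$$\sum_i\log(1+\tau_i(\theta))=\theta\sum_i\tau_i(1)-\frac{\theta^2}{2vG}+o_P(1).$$

Lindeberg's theorem gives $\sum_i\tau_i(1)\to_DN(0,1/(vG))$. Applying the Hájek–Le Cam theorem to $\check\theta_n=\sqrt k(\check\gamma-\gamma)$ proves Theorem 4. ∎

### A.6 Details of the Extension

Uniformly on $(0,1]$,

$$q_n(t)=q_n(1/2)(2t)^{-\gamma_n}\big(1+O(k^{-1/2})\big).$$

This is immediate for exact tails. For second-order tails, Theorem 2.3.9 of de Haan and Ferreira (2006) gives, for every $\delta>0$,

$$\sqrt k\Big(\frac{t^\gamma q_n(t)}{q_n(1)}-1\Big)=\lambda\frac{t^{-\rho}-1}\rho+o(1)\,t^{-\rho-\delta}.$$

The right side is bounded when $\delta<-\rho$, which proves the claim.

By (6), $\hat q(1/2)/q_n(1/2)=1+O_P(k^{-1/2})$. The map $\gamma'\mapsto\log\int(2t)^{-\gamma'}\psi(dt)$ is Lipschitz near $\gamma$, and $Q_n=\int q_n(t/x_n)\,\psi(dt)$. Therefore

$$\log(\hat Q_n/Q_n)=(\hat\gamma-\gamma_n)\log x_n+O_P(k^{-1/2}),$$

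which is the first assertion of Corollary 5.

In the family of Theorem 4, the target satisfies

$$\log Q_n(\theta)=\log Q_n(0)+\theta k^{-1/2}\log x_n+O(k^{-1/2}).$$

Given any positive estimator $\check Q_n$, set $\check\gamma=\gamma+\log\{\check Q_n/Q_n(0)\}/\log x_n$. The normalized errors of $\check\gamma$ and $\check Q_n$ differ by $o(1)$. Since $\mathcal L$ is uniformly continuous, Theorem 4 gives the second assertion. ∎
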